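# General agents contain world models: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

How much mathematics is needed to show that a competent goal-directed agent has a world model? Richens, Abel, Bellot and Everitt proved this by locating the median of a binomial distribution, using the one-sided Chebyshev inequality for one error bound and the Berry–Esseen theorem for another. We obtain both bounds from one lemma and Bernoulli's inequality. The argument also sharpens their rate $\mathcal O(\delta/\sqrt n)+\mathcal O(1/n)$ to $\mathcal O(1/n)$ for every fixed failure rate $\delta<1$. It covers every goal depth $n>1$ except $2$ and $4$, where we show that the original statement is false.

## 1 Introduction

An agent that can pursue many different goals seems to need some knowledge of what its actions do. Richens et al. (2025) made this precise. If a policy comes within a factor $1-\delta$ of the best success probability on every goal of depth at most $n$, then it determines each transition probability of its environment, with an error that vanishes as $n$ grows.

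Their proof has the agent bet on whether a transition will occur at most $k$ times or more than $k$ times in a series of trials. The threshold at which the agent changes its bet is an approximate binomial median. Six lemmas compute the values of the bets. The median is then related to the transition probability twice, once by a tail inequality and once by a normal approximation.

We use different bets, for which no estimate of a distribution function is needed:

> *Offer the agent a run in which an outcome never occurs, against a suitable number of runs in which it occurs exactly $j$ times. The ratio of the two probabilities is a monomial in the odds of that outcome, and Bernoulli's inequality turns the agent's choice into an error bound.*

Section 2 gives the definitions and Section 3 the results. Sections 4 and 5 discuss the argument and compare it with earlier ones. The whole proof for the depths treated by Richens et al. is in Appendix A.2.

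## 2 Setup

We work in the setting of Richens et al. (2025).

### 2.1 Notation

The state and action at time $t$ are $S_t$ and $A_t$. Square brackets describe sets of state–action pairs, as in $[S=s,A=a]$. For a binary word $w$, we write $|w|$ for its number of ones.

### 2.2 Environment

An environment has states $\mathbf S$, actions $\mathbf A$ and time-independent Markov transition probabilities $P_{ss'}(a)=P(S_{t+1}=s'\mid S_t=s,A_t=a)$. A trajectory $\tau=(s_0,a_0,s_1,a_1,\dots)$ starts from a given state $s_0$.

**Assumption 1.** The sets $\mathbf S$ and $\mathbf A$ are finite, $|\mathbf A|\ge2$, and every state can be reached from every other with positive probability by some sequence of actions.

### 2.3 Goals

**Definition 1 (Goals).** A *sub-goal* is a set $g\subseteq\mathbf S\times\mathbf A$ together with one of the operators Now, Next ($\bigcirc$) or Eventually ($\Diamond$). A *sequential goal* $\langle\varphi_1,\dots,\varphi_d\rangle$ of *depth* $d$ is checked against a trajectory by reading its sub-goals in order, with a clock that starts at time $0$:

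- Now leaves the clock where it is. We omit the symbol for this operator.
- Next advances the clock by one step.
- Eventually moves the clock to the first time, the current one included, at which the state–action pair lies in $g$. It fails if there is no such time.

The goal is satisfied if, after each sub-goal, the pair at the clock lies in that sub-goal's set. We write $\mathbf\Psi_n$ for the set of finite disjunctions of sequential goals of depth at most $n$, and $\tau\models\psi$ when $\tau$ satisfies $\psi$.

This restates the recursive temporal-logic formula in Appendix A.3 of Richens et al.

### 2.4 Agents

**Definition 2 (Bounded agent).** A *bounded agent* with depth $n$ and failure rate $\delta$ is a deterministic map $\pi$ from histories and goals to actions such that, for all $\psi\in\mathbf\Psi_n$,

$$P(\tau\models\psi\mid\pi,s_0)\ \ge\ (1-\delta)\max_{\pi'}P(\tau\models\psi\mid\pi',s_0).$$

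We take $0\le\delta<1$, since the condition is empty at $\delta=1$.

### 2.5 World models

A *world model* is a family of estimates $\hat P_{ss'}(a)$. The agent *determines* the model if the estimates are computed from its policy, without access to the transition probabilities.

## 3 Results

**Theorem 1.** *Let $\pi$ be a bounded agent with failure rate $\delta$ and depth $n\ge3$, $n\ne4$, in an environment satisfying Assumption 1. Then $\pi$ determines a world model such that, for all $s,a,s'$,*

$$\left|\hat P_{ss'}(a)-P_{ss'}(a)\right|\ \le\ \sqrt{\frac{2P_{ss'}(a)\,(1-P_{ss'}(a))}{(n-1)(1-\delta)}}\tag{1}$$

*and*

$$\left|\hat P_{ss'}(a)-P_{ss'}(a)\right|\ \le\ \frac{2}{(n-1)(1-\delta)}.\tag{2}$$

The proof is in Appendix A.

Inequality (1) is the first conclusion of Theorem 1 of Richens et al., with the same constant. Their second conclusion is an error of $\mathcal O(\delta/\sqrt n)+\mathcal O(1/n)$ for small $\delta$ and large $n$. This follows from (2), which gives an error of at most $4/(n-1)$ whenever $\delta\le1/2$, uniformly over all environments. One estimator achieves both bounds, and it does not use the value of $\delta$ (Appendix C).

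Richens et al. state (1) for all $n>1$. Their proof makes $m$ trials with a goal of depth $2m+1$, so it gives the stated constant for odd $n$. We reach even $n\ge6$ by changing one query. The two remaining depths have to be excluded.

**Theorem 2.** *Let $(n,\delta)$ be $(2,0)$ or $(4,3/4)$. There are two environments satisfying Assumption 1, with the same states, actions and initial state, and one policy that is a bounded agent in both, such that no world model satisfies (1) in both.*

The proof is in Appendix B.

Theorem 1 therefore establishes the original statement at every depth at which it is true.

## 4 Discussion

**Why the proof is shorter.** Definition 2 constrains ratios of success probabilities, so it applies with equal force to exponentially unlikely goals. A bet between complementary events makes no use of this, because one of the two has probability at least $1/2$. Allowing both events to be rare lets us choose them so that their ratio has a simple form.

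**Stochastic agents.** For odd $n$ and $\delta<1/2$, the same proof covers stochastic policies, with $1-2\delta$ in place of $1-\delta$. In Lemma 1, say that the agent picks $E$ if it starts with $a$ with probability at least $1/2$, and $F$ otherwise. Let $u$ and $v$ be the probabilities of the picked and rejected sets. If $v>u$, the agent succeeds with probability at most $(u+v)/2$ and at least $(1-\delta)v$. Hence $v\le u/(1-2\delta)$ in all cases, which is all the rest of the proof needs.

**Limitations.** Like the original goals, ours can have exponentially many disjuncts. Theorem 2 concerns competence from a given initial state, and we do not consider whether competence from every initial state would remove either exception.

## 5 Related work

**The original theorem.** The reduction to bets is due to Richens et al. (2025). They introduced the repeated trials of one transition, the use of the first action as a commitment, and the search for a switch in the agent's choice. Our Lemma 1 is a direct proof of that reduction. Their Algorithm 2, given without an error analysis, first asks which outcome is likelier and then compares runs of successes with runs of failures. We borrow both the preliminary question and the use of a constant run as a reference. What we add is the family of sets $E_j$ in Appendix A.2 and its analysis.

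**Other threshold arguments.** Cifuentes (2026) applies Bernstein-type inequalities to the original bets, covering stochastic agents with $\delta<1/2$ and partial observability at rate $\mathcal O(1/\sqrt n)$. Nayebi (2026) uses the same bets under an average-regret assumption, and obtains an average error bound with an additive regret term. These results have weaker hypotheses in some respects, but their bounds do not imply (1) or the original asymptotic rate.

**Faster rates.** Cifuentes (2026) also obtains error $\mathcal O(\log n/n)$ from goals with only two disjuncts. Lu et al. (2026) compare exactly $r$ successes with exactly $r+1$, which also gives an explicit probability ratio. Their bound, $\mathcal O(1/n)+\mathcal O(\delta)$ for $\delta<1/2$, does not tend to zero at fixed $\delta>0$. Goyal and Yadav (2026) treat relative regret as a tolerance on log-ratios of path probabilities in partially observed environments, and note a resolution of order $1/n$ in a Bernoulli example around $1/2$.

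## 6 Conclusion

The existence of a world model in a bounded agent follows from the Markov property and Bernoulli's inequality, once the agent is offered suitable bets. The same bets show that, at any fixed failure rate, the error of this model is $\mathcal O(1/n)$.

## A Proof of Theorem 1

### A.1 Overview

Consider $m$ trials in which some outcome has odds $r$. We compare about $(m/j)^j$ sequences in which it occurs $j$ times with the one sequence in which it never occurs. The ratio of their probabilities is about $(mr/j)^j$. For every $j$, this function of $r$ crosses $1$ at $r=j/m$ with slope $m$. The index at which the agent changes its choice therefore locates $r$ to within order $1/m$.

### A.2 Proof for odd depth

Put $m=\lfloor(n-1)/2\rfloor$ and $K=1/(1-\delta)$. Fix a transition $(s,a,s')$ and an action $b\ne a$.

A *trial* is a time $t$ with $(S_t,A_t)=(s,a)$. Its *outcome* is $1$ if $S_{t+1}=s'$ and $0$ otherwise. Let $p=P_{ss'}(a)$ and $q=1-p$. For $E\subseteq\{0,1\}^m$, put

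$$\mu(E)=\sum_{w\in E}p^{|w|}q^{m-|w|}.$$

Let $T=\Diamond[S=s,A=a]$, $O_1=\bigcirc[S=s']$ and $O_0=\bigcirc[S\ne s']$. The goal

$$\psi(c,w)=\langle[A=c],\,T,O_{w_1},\,\dots,\,T,O_{w_m}\rangle$$

has depth $2m+1\le n$. It holds exactly when $A_0=c$, at least $m$ trials occur, and the first $m$ outcomes spell $w$. The *bet* between nonempty sets $E,F\subseteq\{0,1\}^m$ is the goal

$$\bigvee_{w\in E}\psi(a,w)\ \vee\ \bigvee_{w\in F}\psi(b,w).$$

Given this goal, the agent *picks* $E$ if its first action is $a$, and picks $F$ otherwise. It *rejects* the other set.

**Lemma 1.** *In every bet, $\mu(\text{rejected set})\le K\,\mu(\text{picked set})$.*

*Proof.* Under any policy, a trial has outcome $1$ with probability $p$, conditionally on the history up to that trial. Condition on the successive trials. The probability that $m$ trials occur and spell $w$ is then at most $\mu(\{w\})$, with equality if there are almost surely infinitely many trials. The agent's first action rules out the rejected set, so it succeeds with probability at most $\mu(\text{picked set})$.

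Now consider the policy that starts with the action attached to the rejected set. Afterwards it plays $a$ at $s$, and elsewhere plays an action that can take it one step along a shortest path to $s$. From any state, it reaches $s$ within $|\mathbf S|$ steps with probability bounded away from zero. It therefore makes infinitely many trials almost surely, and succeeds with probability $\mu(\text{rejected set})$. Definition 2 gives the claim. ∎

*Proof of Theorem 1 for $n=2m+1$.* Let $Z=\{0^m\}$. For $1\le j\le m$, let $E_j$ consist of the lexicographically first

$$N_j=\left\lceil(m/j)^j\right\rceil$$

words with exactly $j$ ones. There are enough such words, because $\binom mj=\prod_{i=0}^{j-1}\frac{m-i}{j-i}\ge(m/j)^j$.

**The estimate.** First offer the bet between $E_m=\{1^m\}$ and $Z$. Both (1) and (2) are unchanged when a probability and its estimate are replaced by their complements. So, after exchanging the names of the two outcomes if necessary, we may assume that the agent rejected $E_m$. Then $p^m\le Kq^m$, so $q>0$ and

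$$\mu(E_j)/\mu(Z)=N_j\,(p/q)^j.$$

Offer the bets between $E_j$ and $Z$ for $j<m$. Let $k\in\{0,\dots,m-1\}$ be the least index for which $E_{k+1}$ was rejected, and set

$$\hat p=\frac{k}{m+k},\qquad\text{so that}\qquad mp-kq=(m+k)(p-\hat p).$$

**The error.** We use Bernoulli's inequality: $y^j\ge1+j(y-1)$ for $y\ge0$ and integers $j\ge1$.

Since $E_{k+1}$ was rejected, Lemma 1 gives

$$K\ \ge\ \left(\frac{mp}{(k+1)q}\right)^{k+1}\ \ge\ \frac{mp-kq}{q},\qquad\text{so}\qquad p-\hat p\le\frac{Kq}{m+k}.\tag{3}$$

If $k\ge1$, then $E_k$ was picked, so $p>0$ and $(q/p)^k\le KN_k$. Also $N_k(k/m)^k\le1+(k/m)^k\le(m+k)/m$. Hence

$$K\,\frac{m+k}{m}\ \ge\ \left(\frac{kq}{mp}\right)^{k}\ \ge\ k\,\frac{kq-mp}{mp},\qquad\text{so}\qquad \hat p-p\le\frac{Kp}{k}.\tag{4}$$

Let $e=|\hat p-p|$.

- If $p\ge\hat p$, then $e\le Kq/(m+k)$ by (3), and also $e\le p$.
- If $p<\hat p$, then $k\ge1$ and $e\le Kp/k\le K/(m+k)$ by (4). Also $e\le\hat p-\hat pp=kq/(m+k)$.

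In each case, multiplying the bound from (3) or (4) by the other bound on $e$ gives the first of the inequalities

$$e^2\le\frac{Kpq}{m+k},\qquad e\le\frac{K}{m+k},\tag{5}$$

and the second is immediate. As $m+k\ge(n-1)/2$, these imply (1) and (2). ∎

### A.3 Proof for even depth

Let $n=2m+2$ with $m\ge2$. When $k\ge1$, the bounds (5) already suffice, since $m+1>(n-1)/2$. To improve the case $k=0$, we use the spare sub-goal to reach one more trial.

Let $O_*=\bigcirc(\mathbf S\times\mathbf A)$, and let exponents denote repetition. Replace the bet between $E_1$ and $Z$ by the disjunction $\chi\in\mathbf\Psi_n$ of $\psi(b,0^m)$ and the following $m+1$ goals:

$$\langle[A=a],\,(T,O_*)^{i-1},\,T,O_1\rangle\qquad(1\le i\le m),$$

$$\langle[A=a],\,\Diamond[S=s,A=b],\,(T,O_*)^{m-1},\,T,O_1\rangle.$$

Count the first action $a$ as picking $E_1$, and define $k$ and $\hat p$ as before.

Each of these $m+1$ goals requires outcome $1$ at a trial that is identified before its outcome is seen. So any policy starting with $a$ succeeds with probability at most $(m+1)p$.

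Conversely, take the policy from Lemma 1 that starts with $a$, but let it play $b$ on its second visit to $s$. The $m+1$ goals then refer to trials $1,\dots,m+1$, so this policy succeeds with probability

$$1-q^{m+1}=p\,(1+q+\dots+q^m)\ \ge\ (m+1)\,p\,q^{m/2}\ \ge\ (m+1)\,p\,q^{m-1}.$$

Here we used the arithmetic–geometric mean inequality and $m\ge2$. There are now three cases.

- If $k=0$, the agent achieves $\chi$ with probability at most $q^m$, so $(m+1)pq^{m-1}\le Kq^m$. Thus $e=p\le Kq/(m+1)$, which gives (5) with denominator $m+1$.
- If $k=1$, the agent achieves $\chi$ with probability at most $(m+1)p$, while $q^m$ is attainable. So $1-mp\le q^m\le K(m+1)p$, and therefore $\hat p=1/(m+1)\le(K+1)p$. This is (4). The proof of (3) is unchanged, so (5) holds.
- If $k\ge2$, neither (3) nor (4) uses the replaced bet, so (5) holds.

In every case the denominator is at least $m+1$, and (1) and (2) follow. ∎

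## B Proof of Theorem 2

**The environments.** For $x\in\{0,3/4\}$, let $M_x$ have states $\{0,1,2\}$, actions $\{a,b\}$ and initial state $0$. Action $b$ always leads to $0$. Action $a$ leads from $0$ to $1$ and from $1$ to $2$. At state $2$, action $a$ stays at $2$ with probability $x$ and otherwise returns to $0$. Both environments satisfy Assumption 1. A *trial* is now an occurrence of $(2,a)$.

Suppose one model satisfies (1) in both. In $M_0$, the bound forces $\hat P_{22}(a)=0$, so the error in $M_{3/4}$ is $3/4$. But there (1) allows only $\sqrt{3/8}$ when $(n,\delta)=(2,0)$, and $\sqrt{1/2}$ when $(n,\delta)=(4,3/4)$. Both are less than $3/4$.

It remains to construct a common bounded agent. Put $j=n/2$, so that $1-\delta=4^{1-j}$. For each $\psi\in\mathbf\Psi_n$ we give a deterministic policy that is optimal in $M_0$ and within a factor $4^{1-j}$ of optimal in $M_{3/4}$.

Let $\pi^*$ be a deterministic optimal policy for $\psi$ in $M_{3/4}$. One exists because recording progress through each disjunct turns $\psi$ into a reachability objective in a finite Markov decision process, and such objectives have deterministic optimal policies (Baier and Katoen, 2008, Section 10.6).

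A *witness* is a trajectory of $M_0$ together with a disjunct of $\psi$ that it satisfies. If there is no witness, use $\pi^*$. Otherwise, call a Next sub-goal of a witness *exposed* if it advances the clock from a trial. Choose a witness, with trajectory $\tau$, whose number $\nu$ of exposed sub-goals is least.

**Case $\nu\le j-1$.** *Replay* $\tau$: take its actions in order, but whenever a trial stays at $2$, repeat $a$ until the state returns to $0$. In $M_0$ this produces $\tau$. In $M_{3/4}$ it almost surely produces $\tau$ with some trials repeated.

With probability $4^{-\nu}$, none of the $\nu$ trials at exposed sub-goals is repeated. In that event, by induction over the sub-goals, the clock stops at the first copy of each position at which it stopped in $\tau$, so the disjunct is satisfied. Replay therefore succeeds with probability at least $4^{-\nu}$. This holds for any $\nu$, and suffices when $\nu\le j-1$.

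**Case $\nu\ge j$.** The clock is at state $0$ initially and after each exposed sub-goal. Moving it to state $2$ takes at least one further sub-goal, and a single one suffices only if it is an Eventually. The disjunct has at most $2j$ sub-goals. So $\nu=j$, and the disjunct consists of $j$ pairs, each an Eventually followed by an exposed Next.

Let $\Diamond g$ be its first sub-goal. This is met at the first trial of $\tau$, so $g$ contains $(2,a)$ but neither $(0,a)$ nor $(1,a)$. Let $\tau'$ be the part of $\tau$ after that trial. If $g$ contained some $(i,b)$, we could play $a$ exactly $i$ times, then $b$, and continue with $\tau'$. This would be a witness with $j-1$ exposed sub-goals, contradicting minimality. Hence $g=\{(2,a)\}$.

It follows that any history whose first trial has just returned to $0$ can be completed by replaying $\tau'$. This succeeds surely in $M_0$, and with probability at least $4^{1-j}$ in $M_{3/4}$.

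Our policy follows $\pi^*$, and switches to this replay if the first trial returns to $0$. In $M_{3/4}$ it differs from $\pi^*$ only after a switch, so it is within a factor $4^{1-j}$ of optimal. In $M_0$ it succeeds if it ever makes a trial. If it makes none, then $\pi^*$ has the same single trajectory in both environments. That trajectory satisfies $\psi$, because the optimum in $M_{3/4}$ is at least $4^{-\nu}>0$. ∎

## C Algorithm

**Algorithm 1.** The inputs are $\pi$, the depth $n$, a transition $(s,a,s')$ and an action $b\ne a$.

1. Set $m=\lfloor(n-1)/2\rfloor$.
2. Offer the bet between $\{1^m\}$ and $\{0^m\}$. If the agent picks $\{1^m\}$, exchange the names of the outcomes.
3. For $j=1,\dots,m-1$, offer the bet between $E_j$ and $Z$, using $\chi$ instead when $j=1$ and $n$ is even. At the first rejection of $E_j$, stop and set $k=j-1$. If there is none, set $k=m-1$.
4. Return $k/(m+k)$, or $m/(m+k)$ if the names were exchanged.

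The algorithm reads only the agent's first action, on at most $m$ goals per transition.

## References

Baier, C. and Katoen, J.-P. *Principles of Model Checking*. MIT Press, 2008.

Cifuentes, S. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.

Goyal, K. and Yadav, S. From goal competence to predictive world models in POMDPs. arXiv:2612.45693, 2026.

Lu, Y., Wu, Y., Lu, X., and Li, T. World models in pieces: Structural certification for general agents. In *International Conference on Machine Learning*, 2026. arXiv:2606.24842.

Nayebi, A. What capable agents must know: Selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.

Richens, J., Abel, D., Bellot, A., and Everitt, T. General agents contain world models. arXiv:2506.01622, 2025.
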